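\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}

\title{Max-semistable laws and the failure of max-stability for physical observables on expanding attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the extremes of smooth observables on mixing expanding attractors equipped with their SRB measure. Such extremes have been conjectured to follow a max-stable law whose tail index is given by the dimensions of the attractor. It is shown that the conjecture is false. If there is one stable direction, then for an open and dense set of observables the limit law is max-semistable and not max-stable, and its tail index is given by the multipliers of one of finitely many periodic orbits. If there are several stable directions and the contraction is conformal, then Baire generic observables have no max-stable law. For an open set of solenoids they do not even have a max-semistable law. Finally, on Benedicks--Carleson H\'enon attractors with small $b>0$, Baire generic observables close to the first coordinate have tails that are not regularly varying.
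\end{abstract}

\section{Introduction}

Let $f$ be a map with a chaotic attractor $\Lambda$ that supports a Sinai--Ruelle--Bowen (SRB) measure $\mu$. For a real function $\phi$, called an observable, the variables $X_k=\phi\circ f^k$ form a stationary sequence under $\prob=\mu$. Write $M_n=\max\{X_0,\dots,X_{n-1}\}$. We ask whether there are $a_n>0$, $b_n\in\R$, and a nondegenerate distribution function $G$ such that
\begin{equation}
\label{eq:limit}
\lim_{n\to\infty}\prob(a_n(M_{k_n}-b_n)\le x)=G(x)
\end{equation}
at the continuity points of $G$, where the integers $k_n$ increase to infinity and
\begin{equation}
\label{eq:geometric}
\lim_{n\to\infty}\frac{k_{n+1}}{k_n}=c\in[1,\infty).
\end{equation}
For independent variables and $k_n=n$ the limits are the \emph{max-stable}, or generalized extreme value, distributions \cite{Resnick}. Allowing $c>1$ gives the \emph{max-semistable} distributions \cite{Megyesi}. The ones that occur below have the form
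\[
G(x)=\exp\{-(-x)^\alpha\nu(\log(-x))\},\qquad x<0,
\]
with $\nu$ positive and periodic. Their tail index is $\xi=-1/\alpha$, and they are max-stable only if $\nu$ is constant.

Most of the rigorous theory for dynamical systems concerns functions of the distance to a point of the attractor; see \cite{Collet,Book}, and \cite{CHN} for an extension to larger maximal sets. \emph{Physical observables}, such as energy or wind speed, are different. They are smooth, and their gradient does not vanish where they are largest on $\Lambda$. Holland, Vitolo, Rabassa, Sterk, and Broer \cite{HVRSB} conjectured that their extremes follow a max-stable law with
\begin{equation}
\label{eq:conjecture}
-\frac1\xi=\frac{d_u}{2}+d_s,
\end{equation}
where $d_u$ is the dimension of the unstable manifolds and $d_s$ is the fractal dimension in the stable direction. In particular, $\xi$ would not depend on the observable. The same formula was derived for Axiom~A systems in \cite{LFWK} under the assumption that the measure is regularly varying. For singular SRB measures, however, only bounds on the tail have been available \cite[Section 6.10]{Book}, and numerical estimates of $\xi$ can oscillate \cite{HVRSB}. For distance observables, obstructions to regular variation are discussed in \cite{ADH}.

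Sterk \cite{Sterk} proved a max-semistable law for autoregressive processes with Cantor-like marginals, and suggested that a lack of regular variation may be behind such oscillations; see also \cite{HS}. Kern and Sterk \cite{KS} extended the law to all Bernoulli convolutions. In these processes the tail is governed by the fixed point at the edge of the support, and not by the dimension of the measure. That observation is the starting point of our work.

In this paper we consider mixing expanding attractors \cite{Williams}, which include the Plykin attractor, the derived-from-Anosov attractors, and the Smale--Williams solenoids. The main result, Theorem~\ref{thm:main}, covers all such attractors with one stable direction. For an open and dense set of observables there is a max-semistable law and no max-stable law, and \eqref{eq:conjecture} has to be replaced by
\begin{equation}
\label{eq:alpha}
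-\frac1\xi=\alpha=\frac{d_u}{2}+\frac{\log J_p}{|\log\lambda_p|}.
\end{equation}
Here $p$ is one of finitely many periodic points on the edge of the attractor, $\lambda_p$ is its stable multiplier, and $J_p$ is its unstable Jacobian. For generic $f$ this value differs from \eqref{eq:conjecture}, with $d_s$ the stable dimension of $\mu$ (Appendix~\ref{sec:appendix}).

Theorem~\ref{thm:higher} treats any number of stable directions. If the contraction is conformal, as for the solenoid studied in \cite{HVRSB}, then generic observables have no max-stable law. For an open set of other solenoids, generic observables have no limit \eqref{eq:limit} for any sequence satisfying \eqref{eq:geometric}. Theorem~\ref{thm:henon} leaves the uniformly hyperbolic setting. It shows that regular variation fails on Benedicks--Carleson H\'enon attractors with small $b>0$, for generic observables close to the first coordinate. Throughout, \emph{generic} means belonging to a countable intersection of open and dense sets.

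\section{The marginal distribution}

Let $\mathcal X$ be a compact Riemannian manifold, possibly with boundary, and let $f:\mathcal X\to\mathcal X$ be a $C^\infty$ diffeomorphism onto its image. Except in Section~\ref{sec:henon}, $\Lambda$ is a topologically mixing hyperbolic attractor in the interior of $\mathcal X$, with bundles $E^u$ and $E^s$ of dimensions $d_u\ge1$ and $s\ge1$. We assume that $\Lambda$ is \emph{expanding}, which means that the slices $W^s_\loc(q)\cap\Lambda$ are locally Cantor sets. Observables belong to $C^r(\mathcal X)$ for a fixed $2\le r\le\infty$. We write
\[
\phi^*=\max_\Lambda\phi,\qquad U_t=\{y\in\Lambda:\phi(y)>\phi^*-t\},\qquad T(t)=\mu(U_t).
\]
The aim of this section is to describe the tail $T$. Asymptotic statements about $T$, including regular variation, refer to $t\to0$. The constants $A,C>0$ and $0<\tau<1$ may change from line to line.

We use the following standard properties \cite{Bowen,HP}.
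\begin{enumerate}[(P1)]
\item Each $q\in\Lambda$ is the origin of a chart $(v,w)\in\R^{d_u}\times\R^s$ with $W^u_\loc(q)=\{w=0\}$ and $W^s_\loc(q)=\{v=0\}$. A neighbourhood of $q$ in $\Lambda$, called a \emph{box}, is a disjoint union of unstable \emph{plaques}
\[
W_z=\{(v,g_z(v)):|v|<\delta\},\qquad z\in K.
\]
Here $K\ni0$ is a Cantor set, $g_z(0)=z$, and $z\mapsto g_z$ is continuous in the $C^2$ topology. On the box $d\mu=\varrho(v,z)\,dv\,dm(z)$, where $\varrho$ is positive and continuous, $\varrho(0,z)=1$, and $m$ is a finite measure with support $K$.
\item The bundles are H\"older continuous. The map $f^{-j}$ contracts unstable leaves by a factor $C\tau^j$. Its Jacobian along the leaves has bounded distortion on leaf balls of bounded radius, uniformly in $j$.
\item A Markov partition codes $\mu$ as a Gibbs measure. Cylinders on the coordinates $-\ell,\dots,\ell$ have diameter at most $C\tau^\ell$. If $E$ depends on the coordinates $\le0$ and $E'$ on the coordinates $\ge j$, then $|\mu(E\cap E')-\mu(E)\mu(E')|\le C\tau^j$. For small $t$ we have $\mu(B(q,t))\ge t^A$ and $m(|z|\le t)\le t^{1/A}$. In particular, $T(t)\ge t^A$.
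\end{enumerate}

\begin{definition}
An observable $\phi$ is \emph{regular} if it attains $\phi^*$ at a single point $q\in\Lambda$, this maximum is nondegenerate along $W^u(q)$, the point $q$ is not periodic, and $d\phi(q)\ne0$.
\end{definition}

\begin{lemma}
\label{lem:regular}
Generic observables are regular. If $\mathcal X$ is a domain in $\R^d$, then for every $\phi\in C^2(\mathcal X)$ the observable $\phi+\langle\eta,\cdot\rangle$ is regular for almost every $\eta\in\R^d$.
\end{lemma}

\begin{proof}
The observables whose maximizers are all nondegenerate along their unstable leaves and lie at distance less than $1/n$ from each other form an open set. It is dense, since we can subtract a small function which is positive except for a nondegenerate zero at one maximizer. For each of the countably many periodic points $p$, the condition $d\phi(p)|_{E^u}\ne0$ is open and dense. So is the absence of critical points on the nowhere dense set $\Lambda$, since the critical points of a Morse function can be moved off it.

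For the second claim, the convex function $V(\eta)=\max_\Lambda(\phi+\langle\eta,\cdot\rangle)$ is twice differentiable almost everywhere by Alexandrov's theorem. At such an $\eta$ the only maximizer is $q=\nabla V(\eta)$, and $V(\eta+\eta')\le V(\eta)+\langle\eta',q\rangle+C|\eta'|^2$. Taking $\eta'=(y-q)/2C$ gives
\[
\phi(y)+\langle\eta,y\rangle\le V(\eta)-|y-q|^2/4C\qquad\text{for }y\in\Lambda,
\]
so the maximum is nondegenerate. Periodic maximizers occur only for $\eta$ in countably many proper affine subspaces. Critical points on $\Lambda$ occur only for $\eta\in-\nabla\phi(\Lambda)$. This is a null set, since $\Lambda$ is not a repeller and therefore has zero volume \cite{Bowen}.
\end{proof}

Let $\phi$ have a unique maximizer $q$ which is nondegenerate along $W^u(q)$. Take a box at $q$ so small that the functions $v\mapsto\phi(v,g_z(v))$ have uniformly negative definite Hessians and attain their maxima at points $v(z)$ with $|v(z)|<\delta/2$. We call $v(z)$ the \emph{centre} of $W_z$ and set
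\[
H(z)=\phi^*-\max_{W_z}\phi.
\]

\begin{lemma}
\label{lem:height}
There is a constant $\kappa>0$ such that
\begin{equation}
\label{eq:abel}
T(t)\sim\kappa\int_K(t-H(z))_+^{d_u/2}\,dm(z).
\end{equation}
Moreover, for small $t$ and $0\le h\le t/2$ we have
\begin{equation}
\label{eq:annulus}
T(t+h)-T(t)\le C(h/t)^{1/2}\,T(2t).
\end{equation}
\end{lemma}

\begin{proof}
The sets $U_t$ shrink to $q$. On $U_t$ the density $\varrho$ and the Hessians along the plaques therefore converge uniformly to their values at $q$. By Taylor's formula at the centre, $U_t\cap W_z$ has volume $(\kappa+o(1))(t-H(z))_+^{d_u/2}$, uniformly in $z$. This gives \eqref{eq:abel}.

Suppose that $W_z$ meets $U_{t+h}$. By uniform concavity, each ray from the centre meets $U_{t+h}\setminus U_t$ in an interval of length at most $C\sqrt h$, within distance $C\sqrt t$ of the centre. So this set has volume at most $Ch^{1/2}t^{(d_u-1)/2}$ in $W_z$. Since $H(z)\le3t/2$, the set $U_{2t}\cap W_z$ has volume at least $t^{d_u/2}/C$. Integrating over $z$ gives \eqref{eq:annulus}.
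\end{proof}

We call $\Lambda$ \emph{conformal} if $Df|_{E^s}$ is everywhere a multiple of an isometry for some continuous inner product on $E^s$. This is automatic for $s=1$. Parts (i) and (ii) of the next lemma are classical bunching estimates; compare \cite{HP}.

\begin{lemma}
\label{lem:conformal}
Let $\Lambda$ be conformal. For $q\in\Lambda$ put $q_n=f^{-n}(q)$ and $t_n=\|Df^n|_{E^s(q_n)}\|$.
\begin{enumerate}[(i)]
\item On a stable disc of fixed radius around $q_n$, the map $f^n$ multiplies distances by factors between $t_n/C$ and $Ct_n$.
\item For $z\in W^s_\loc(q)\cap\Lambda$ the angle between $E^u(z)$ and $E^u(q)$ is at most $C\,d(z,q)$.
\item If $q$ is the maximizer, then $H(z)=\langle\zeta,z\rangle+O(|z|^2)$ with $\zeta=-\partial_w\phi(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along the successive images of the disc, the derivative of $f$ differs from a conformal map by errors with a bounded sum. This gives (i).

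For (ii), use charts at the points $q_j$ adapted to the splitting, with the conformal norm on $E^s$ and with $\|Df^{-1}|_{E^u}\|\le\tau$. Let $\sigma_j=\|Df|_{E^s(q_j)}\|$, let $d_j$ be the distance from $f^{-j}(z)$ to $q_j$, and let $L_j$ be the slope of $E^u(f^{-j}(z))$. As long as the distances stay below a small $\varepsilon$, we have
\[
L_{j-1}\le(\tau\sigma_j+Cd_j)L_j+Cd_j,\qquad d_{j-1}\ge(\sigma_j-Cd_j)d_j.
\]
Hence $L_{j-1}/d_{j-1}\le\tau'L_j/d_j+C$ with $\tau'<1$. Just before the distance first exceeds $\varepsilon$ we have $L_j/d_j\le C/\varepsilon$. Iterating from that time gives $L_0\le Cd_0$.

By (ii), the function $v\mapsto\phi(v,g_z(v))$ has gradient $O(|z|)$ at $v=0$. Its maximum is therefore $\phi(0,z)+O(|z|^2)$, which gives (iii).
\end{proof}

For the rest of this section let $s=1$. A point of $\Lambda$ is a \emph{boundary point} if it is an endpoint of a \emph{gap}, that is, of an open stable arc disjoint from $\Lambda$. For a point $p$ of minimal period $k$, let $\lambda_p$ be the eigenvalue of $Df^k$ on $E^s(p)$ and let $J_p=|\det Df^k|_{E^u(p)}|$. Part (i) of the next lemma is due to Newhouse and Palis \cite{NP} and Plykin \cite{Plykin}; we recall the argument.

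\begin{lemma}
\label{lem:boundary}
Let $s=1$.
\begin{enumerate}[(i)]
\item There are finitely many periodic boundary points $p$, they satisfy $0<\lambda_p<1$, and every boundary point lies on the unstable manifold of one of them.
\item The maximizer of a regular observable is a boundary point, and the regular observables form an open and dense set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The plaques of a box are disjoint hypersurfaces and hence ordered. So an unstable leaf which contains a boundary point consists of boundary points. Cover $\Lambda$ by the parts $|v|<\delta/2$ of finitely many boxes. Only finitely many of their plaques contain an endpoint of a gap of length at least one. If $q$ is a boundary point, then $f^{-n}(q)$ is such an endpoint for all large $n$. Thus one of these plaques is visited at times arbitrarily far apart. By (P2) an iterate of $f^{-1}$ contracts it into itself, so it contains a periodic point. Since a leaf contains at most one periodic point, there are finitely many possible orbits. If $\lambda_p<0$, then $p$ would have gaps on both sides and be isolated in a Cantor set.

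(ii) At the maximizer $q$ the differential $d\phi$ vanishes on $E^u$, so it does not vanish on $E^s$. Hence $q$ is a boundary point, and near $q$ the attractor lies on one side of $W_0$. A nearby observable has all its maximizers near $q$ and is strictly monotone in $w$ there. So they lie on $W_0$, where the observable is uniformly concave. It is therefore regular. Density follows from Lemma~\ref{lem:regular}.
\end{proof}

\begin{proposition}
\label{prop:tail}
Let $s=1$ and let $\phi$ be regular. Let $p$ be the periodic boundary point whose unstable manifold contains the maximizer $q$, and define $\alpha$ by \eqref{eq:alpha}. Then
\[
T(t)\sim t^\alpha\nu(\log t),
\]
where $\nu$ is positive, continuous, not constant, and has period $|\log\lambda_p|$. In particular, $T$ is not regularly varying.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_p$ and $J=J_p$, and let $k$ be the period. Choose the box at $p$ such that $f^k$ acts on $W^s_\loc(p)$ by $z\mapsto\lambda z$ and $K_p\subset[0,\infty)$. This is possible because a smooth contraction of an interval is smoothly linearizable. Let $m_p$ be the measure on $K_p$ from (P1). Applying the invariance of $\mu$ to the sets $\{|v|<\varepsilon,\ z\in E\}$ and letting $\varepsilon\to0$ gives
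\[
m_p(\lambda E)=\int_E j(z)\,dm_p(z)
\]
for $E$ near $0$, where $1/j(z)$ is the Jacobian of $f^k$ along $W_z$ at $(0,z)$. The function $j$ is H\"older continuous with $j(0)=1/J$. So the products in
\[
J^nm_p(\lambda^nE)=\int_E\prod_{i=0}^{n-1}Jj(\lambda^iz)\,dm_p(z)
\]
converge uniformly to a positive function. Hence $\hat m(E)=\lim J^nm_p(\lambda^nE)$ exists for every bounded Borel set $E$. It defines a locally finite measure on $[0,\infty)$ with $\hat m(\lambda E)=\hat m(E)/J$, whose support is nowhere dense and contains $0$.

Sliding along unstable leaves gives a holonomy map $\pi_q$ from a neighbourhood of $0$ in $K_p$ to the slice at $q$. Comparing (P1) on overlapping boxes shows that $m$ has a positive continuous density with respect to the image of $m_p$.

We claim that $\pi_q$ has a nonzero derivative at $0$. Lemma~\ref{lem:conformal}(ii) gives $|Dg_z(v)|\le C|g_z(v)|$ in the box at $p$, and so $g_z(v)=z(1+O(|v|))$. Thus, for $q'\in W^u_\loc(p)$, the upper and lower derivatives of $|\pi_{q'}|$ at $0$ are positive and finite, and their ratio tends to $1$ as $q'\to p$. For $q'=f^{-kn}(q)$ we have $\pi_q=f^{kn}\circ\pi_{q'}\circ f^{-kn}$, so the ratio is the same for $q$ and $q'$. Letting $n\to\infty$ proves the claim.

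Lemma~\ref{lem:conformal}(iii) now gives $H(\pi_q(z))\sim\beta z$ for some $\beta>0$. Since $\lambda^\alpha=\lambda^{d_u/2}/J$, equation \eqref{eq:abel} yields
\[
\lim_{n\to\infty}\lambda^{-\alpha n}T(\lambda^nt)=\kappa'\int(t-\beta z)_+^{d_u/2}\,d\hat m(z)=:t^\alpha\nu(\log t)
\]
for all $t>0$, with $\kappa'>0$. The functions are monotone and the limit is continuous and positive, so the convergence is locally uniform. The scaling of $\hat m$ gives the periodicity of $\nu$.

The Laplace transform of $t^\alpha\nu(\log t)$ is a constant multiple of $\sigma^{-1-d_u/2}\int e^{-\sigma\beta z}\,d\hat m(z)$. If $\nu$ were constant, uniqueness of Laplace transforms would give $d\hat m=Cz^{\alpha-d_u/2-1}\,dz$. This is impossible because the support of $\hat m$ is nowhere dense. Finally, $\nu(\log t)$ is not slowly varying when $\nu$ is periodic and not constant.
\end{proof}

\section{The extreme value law}

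We now pass from the marginal distribution to the maxima of the process.

\begin{theorem}
\label{thm:main}
Let $\Lambda$ be a mixing expanding attractor with one stable direction, and let $\phi$ belong to the open and dense set of regular observables. Let $p$, $\alpha$, and $\nu$ be as in Proposition~\ref{prop:tail}. With $a_n=\lambda_p^{-n}$, $b_n=\phi^*$, and $k_n=\lfloor\lambda_p^{-\alpha n}\rfloor$ we have for all $x<0$ that
\[
\lim_{n\to\infty}\prob(a_n(M_{k_n}-b_n)\le x)=\exp\{-(-x)^\alpha\nu(\log(-x))\}.
\]
More generally,
\[
\lim_{n\to\infty}\sup_{t>0}\big|\prob(M_n\le\phi^*-t)-\exp\{-nt^\alpha\nu(\log t)\}\big|=0.
\]
No linear normalization of the full sequence $(M_n)$ has a nondegenerate limit, and the marginal distribution is not in the domain of attraction of a max-stable distribution.
\end{theorem}

By the Pickands--Balkema--de Haan theorem, the last statement means that threshold excesses have no generalized Pareto limit either. For an attractor in $\R^d$, Lemma~\ref{lem:regular} shows that the theorem applies to almost every linear observable.

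The proof of Proposition~\ref{prop:tail} shows that $\nu$ depends on $\phi$ only through $p$, a shift, and a positive factor. The term $\log J_p/|\log\lambda_p|$ is the analogue of the exponent in \cite{Sterk}: $\lambda_p$ replaces the autoregressive coefficient and $1/J_p$ replaces the probability of the largest innovation. In contrast to \cite{Sterk}, the extremal index equals $1$, because the maximizer is not itself periodic.

The following three lemmas hold for a regular observable and \emph{any} $s\ge1$.

\begin{lemma}
\label{lem:returns}
For small $t$ and all $j\ge1$ we have $\mu(U_t\cap f^{-j}U_t)\le C(\tau^j+\sqrt t)\,T(2t)$.
\end{lemma}

\begin{proof}
Fix a plaque $W$ that meets $U_t$, and consider the plaques $W'$ for which $U_t\cap W'$ meets $f^j(U_t\cap W)$. In each of them take the leaf ball $B'$ of radius $\delta_j=\min\{\delta_0,\tau^{-j}\sqrt t\}$ around the centre, where $\delta_0$ is a small constant which ensures $B'\subset W'$. The sets $f^{-j}B'$ are disjoint, and by (P2) they lie within distance $C\sqrt t$ of the centre of $W$. Their total volume is thus at most $Ct^{d_u/2}$.

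Each set $U_t\cap W'$ has volume at most $Ct^{d_u/2}$. By bounded distortion,
\[
\operatorname{vol}(W\cap U_t\cap f^{-j}U_t)\le C(\sqrt t/\delta_j)^{d_u}\,t^{d_u/2}\le C(\tau^j+\sqrt t)\operatorname{vol}(W\cap U_{2t}).
\]
Integrating over the plaques completes the proof.
\end{proof}

A positive nondecreasing function $R$ is \emph{doubling} if $R(2t)\le CR(t)$ for small $t$. The next lemma uses the usual blocking argument, and produces a phantom distribution function in the sense of O'Brien \cite{OBrien}.

\begin{lemma}
\label{lem:phantom}
There is a nondecreasing function $R$, with $R(t)\to0$ and $R(t)\ge t^A$ for small $t$, such that
\begin{equation}
\label{eq:phantom}
\lim_{n\to\infty}\sup_{t>0}\big|\prob(M_n\le\phi^*-t)-e^{-nR(t)}\big|=0.
\end{equation}
If either $T$ or $R$ is doubling, then $R\sim T$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil(\log t)^2\rceil$ and $R_0(t)=\ell^{-3}\prob(M_{\ell^3}>\phi^*-t)$. Replace $U_t$ by the union of the cylinders on $-\ell,\dots,\ell$ that meet it. By \eqref{eq:annulus}, this changes its measure by less than any power of $t$. By (P3), blocks of observations separated by $3\ell$ steps are therefore independent up to errors smaller than any power of $t$, provided that the total number of observations is at most a power of $1/t$.

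We have $t^A\le T(t)\le C\sqrt t$. Bonferroni's inequality, applied to $\lfloor\ell^2/3\rfloor$ times spaced $3\ell$ apart, thus gives
\[
T(t)/7\ell\le R_0(t)\le T(t).
\]
Fix $L$ and let $n\le L/R_0(t)$. Divide $\{0,\dots,n-1\}$ into $i=\lfloor n/(\ell^3+3\ell)\rfloor$ blocks of length $\ell^3$, separated by gaps of length $3\ell$. The probability of an exceedance outside the blocks is at most
\[
(3n/\ell^2+2\ell^3)\,T(t)\le21L/\ell+2\ell^3T(t)\to0.
\]
Hence, as $t\to0$,
\[
\prob(M_n\le\phi^*-t)=(1-\ell^3R_0(t))^i+o(1)=e^{-nR_0(t)}+o(1).
\]
The outer expressions decrease in $n$ and $L$ is arbitrary, so they agree up to $o(1)$ uniformly in all $n$.

Let $1/R(t)$ be the smallest $n$ with $\prob(M_n\le\phi^*-t)\le1/e$, which exists by ergodicity. Then $R$ is nondecreasing and $R\sim R_0$. This gives \eqref{eq:phantom}, since both terms tend to zero uniformly when $t$ is bounded away from $0$.

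Since $q$ is not periodic, $U_t\cap f^{-j}U_t$ is empty for $1\le j<j(t)$, where $j(t)\to\infty$. Bonferroni's inequality and Lemma~\ref{lem:returns} give
\[
0\le T(t)-R_0(t)\le\sum_{j=1}^{\ell^3}\mu(U_t\cap f^{-j}U_t)\le\varepsilon(t)T(2t),\qquad\varepsilon(t)\to0.
\]
If $T$ is doubling, then $R_0\sim T$ follows at once. If $R$ is doubling, then $Q=T/R_0$ satisfies $1\le Q(t)\le1+C\varepsilon(t)Q(2t)$. Iterating up to a fixed scale below which $C\varepsilon\le1/2$ shows that $Q$ is bounded, and then $Q\to1$.
\end{proof}

For $\theta\ge2$ and $L,t_0>0$ define
\[
\mathcal E(\theta,L,t_0)=\{\phi:|T(\theta t)-LT(t)|\le T(t)/3\text{ for all }0<t<t_0\}.
\]

\begin{lemma}
\label{lem:necessary}
\begin{enumerate}[(i)]
\item If \eqref{eq:limit} holds with $k_n=n$, or if the marginal distribution is in the domain of attraction of a max-stable distribution, then $T$ is regularly varying.
\item If \eqref{eq:limit} and \eqref{eq:geometric} hold, then $\phi\in\mathcal E(\theta,L,t_0)$ for some rational $\theta,L,t_0$.
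\end{enumerate}
\end{lemma}

\begin{proof}
Set $R(t)=0$ for $t\le0$. By \eqref{eq:phantom}, $M_n$ has the same limit laws as the maximum of independent variables whose distribution function near $\phi^*$ is the right continuous version of $e^{-R(\phi^*-x)}$.

(i) A distribution with a finite endpoint in a max-stable domain of attraction has a tail which is either regularly varying or smaller than every power \cite{Resnick}. The second case is excluded for both $T$ and $R$. If $R$ is regularly varying, then it is doubling and $T\sim R$.

(ii) We may assume $c>1$, since for $c=1$ there is a subsequence of $(k_n)$ with ratios tending to $2$. Put $V=-\log G$. The convergence of types theorem gives
\[
a_{n+1}/a_n\to a\in(0,\infty),\qquad a_n(b_{n+1}-b_n)\to b,\qquad V(x)=cV(x/a+b).
\]
Choose continuity points $x<x'$ at which $0<V<\infty$, and put $t_n=\phi^*-b_n-x/a_n$. Then $k_nR(t_n)\to V(x)$, so $R(t)\ge t^A$ forces $t_n$ to decay exponentially. Since $V(x')>0$, we have $t_n>(x'-x)/a_n$ for large $n$. It follows that $a>1$ and $b_n\to\phi^*$. Summing the increments of $b_n$ gives $a_n(\phi^*-b_n)\to x_0=ab/(a-1)$. Therefore
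\[
k_nR(y/a_n)\to Z(y):=V(x_0-y)
\]
at continuity points, and $Z(ay)=cZ(y)$. The function $Z$ is finite and positive at $x_0-x>0$, and hence on $(0,\infty)$.

Thus $R$ is doubling and $T\sim R$. By \eqref{eq:annulus} the function $Z$ is continuous, so the convergence is locally uniform and $T(at)/T(t)\to c$. Choose $j$ with $a^j>2$, and choose rational numbers $\theta$ and $L$ close to $a^j$ and $c^j$. The claim follows from \eqref{eq:annulus} and the doubling property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:tail} the tail $T$ is doubling, so $R(t)\sim t^\alpha\nu(\log t)$. Both limits now follow from \eqref{eq:phantom} and the periodicity of $\nu$. The last statement follows from Lemma~\ref{lem:necessary}(i).
\end{proof}

\section{Several stable directions}

For $s=1$ the maximizer stays on the same unstable leaf when a regular observable is perturbed. For $s\ge2$ this can fail, which motivates the following definition.

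\begin{definition}
An observable is a \emph{corner observable} if there is a compact disc $W$ in an unstable leaf such that all nearby observables attain their maximum over $\Lambda$ only on $W$.
\end{definition}

\begin{theorem}
\label{thm:higher}
Let $\Lambda$ be a mixing expanding attractor, with $d_u$ and $s$ arbitrary.
\begin{enumerate}[(i)]
\item A generic observable either is a corner observable or has no limit \eqref{eq:limit} for any sequence satisfying \eqref{eq:geometric}.
\item If $\Lambda$ is conformal, then for a generic observable $T$ is not regularly varying. Hence $(M_n)$ has no nondegenerate limit under linear normalization, and threshold excesses have no generalized Pareto limit.
\item There is a nonempty $C^2$-open set of smooth embeddings of the solid torus whose attractors are solenoids without corner observables. For each of these maps, a generic observable has no limit \eqref{eq:limit} for any sequence satisfying \eqref{eq:geometric}.
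\end{enumerate}
\end{theorem}

We start with a remark that will also be used in Section~\ref{sec:henon}. If observables converge uniformly, then their tails converge at all but countably many $t$. Tails are also left continuous. Hence a non-strict linear inequality between values $T(\theta_it)$, imposed for all $t<t_0$, defines a closed set of observables. In particular, $\mathcal E(\theta,L,t_0)$ is closed.

Let $\mathcal C$ be the open set of corner observables, and let $\mathcal O$ be the complement of its closure.

\begin{lemma}
\label{lem:ties}
Each set $\mathcal E(\theta,L,t_0)\cap\mathcal O$ is nowhere dense.
\end{lemma}

\begin{proof}
Suppose that it contains a nonempty open set $\mathcal N$. If all observables in $\mathcal N$ had a unique maximizer, then this point would depend continuously on the observable. On a small convex set its coordinate $z$ in the Cantor set $K$ would be constant, contradicting $\mathcal N\cap\mathcal C=\emptyset$. So some $\phi\in\mathcal N$ has two maximizers $q_1\ne q_2$. After subtracting a small nonnegative function we may assume that there are no others.

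Let $\chi_1,\chi_2\ge0$ be smooth functions with disjoint supports, such that $\chi_i=1$ on a neighbourhood $V_i$ of $q_i$. Put $T_i(t)=\mu(U_t\cap V_i)$, which is positive for $t>0$ and zero otherwise. For small $t$ and all $h\ge0$, the tail of $\phi-h\chi_2$ is $T_1(t)+T_2(t-h)$. This observable lies in $\mathcal N$ for $0\le h\le h_0$. Taking first $h=h_0$ and then $h=t$ gives, for small $t$,
\[
T_1(\theta t)\ge(L-\tfrac13)T_1(t),\qquad T_1(\theta t)+T_2((\theta-1)t)\le(L+\tfrac13)T_1(t).
\]
Since $\theta\ge2$, we obtain $T_2(t)\le\frac23T_1(t)$. By symmetry also $T_1(t)\le\frac23T_2(t)$, which is a contradiction.
\end{proof}

Given a corner observable, let $\mathcal N$ and $W$ be a neighbourhood and a disc as in the definition. Choose a smooth map $\omega:\mathcal X\to\R^s$ which vanishes on $W$ and is a submersion along $W$. For $\phi\in\mathcal N$ put
\begin{equation}
\label{eq:tilt}
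\phi_\eta=\phi+\langle\eta,\omega\rangle,\qquad\eta\in\R^s.
\end{equation}
If $\phi_\eta\in\mathcal N$, then $\phi_\eta$ and $\phi$ have the same maximizers. At a maximizer $q$, the map $\eta\mapsto\zeta(\eta)=-\partial_w\phi_\eta(q)$ is an affine bijection. The next proof uses a Cram\'er--Wold argument for regular variation on a cone; compare \cite{BL}.

\begin{lemma}
\label{lem:corner}
If $\Lambda$ is conformal, then the observables with a regularly varying tail form a meagre subset of $\mathcal C$.
\end{lemma}

\begin{proof}
These observables form a Borel set, since $T(t)$ is lower semicontinuous in $\phi$ and regular variation can be tested at rational arguments. We show that for each regular $\phi\in\mathcal N$ the set of \emph{good} $\eta$, for which $\phi_\eta$ lies in $\mathcal N$ and has a regularly varying tail, is nowhere dense. By the Kuratowski--Ulam theorem, there are then arbitrarily small $\eta$ which are good for only a meagre set of $\phi\in\mathcal N$. Since \eqref{eq:tilt} is a translation, this proves the lemma.

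Suppose that the good $\eta$ are dense in a ball $B$ on which $\phi_\eta\in\mathcal N$. By Lemma~\ref{lem:conformal}(iii) and $H\ge0$, every limit $e$ of $z/|z|$ as $z\to0$ in $K$ satisfies $\langle\zeta,e\rangle\ge0$ for all $\zeta$ in the open set $\zeta(B)$. After shrinking $B$ and $K$ we therefore have
\begin{equation}
\label{eq:cone}
|z|/C\le\langle\zeta,z\rangle\le C|z|\qquad\text{for }z\in K,\ \zeta\in\zeta(B).
\end{equation}

The Laplace--Stieltjes transform of the integral in \eqref{eq:abel} is a multiple of $\sigma^{-d_u/2}\int e^{-\sigma H}dm$. For good $\eta$, Karamata's Tauberian theorem \cite{BGT} thus shows that $m(H\le t)$ is regularly varying, and hence so is $m(\langle\zeta(\eta),z\rangle\le t)$. By \eqref{eq:cone} these functions are comparable to $m(|z|\le t)$. So the latter is doubling, and their index $\gamma$ does not depend on $\eta$. By (P3) we have $\gamma>0$.

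With $t_n$ from Lemma~\ref{lem:conformal}, consider the measures $m_n(E)=m(t_nE)/m(|z|\le t_n)$. By doubling they have uniformly polynomial growth. A subsequence converges vaguely to a nonzero measure $\hat m$. By \eqref{eq:cone}, the Laplace transforms converge to $\mathcal L(\zeta)=\int e^{-\langle\zeta,z\rangle}d\hat m$ on the cone spanned by $\zeta(B)$. Regular variation gives
\[
\mathcal L(\sigma\zeta)=\sigma^{-\gamma}\mathcal L(\zeta)\qquad\text{for all }\sigma>0,
\]
first for a dense set of $\zeta\in\zeta(B)$ and then, by continuity, for all of them. A Laplace transform on an open set determines the measure, so $\hat m$ is homogeneous of degree $\gamma>0$. Its support therefore contains a ray from the origin.

Fix a small $\delta_1>0$. For every $\varepsilon>0$ and suitable large $n$, the set $K$ contains a chain of points with steps at most $\varepsilon t_n$ which follows this ray from $0$ to distance about $\delta_1t_n$. By Lemma~\ref{lem:conformal}(i), its image under $f^{-n}$ is a chain in a stable slice with steps at most $C\varepsilon$ and diameter at least $\delta_1/C$. A Hausdorff limit as $\varepsilon\to0$ is a nontrivial continuum in a stable slice. This is impossible for an expanding attractor.
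\end{proof}

For part (iii) let $R_\vartheta$ be the rotation of the plane by $2\pi\vartheta$, let $e_1=(1,0)$, and let $S=\operatorname{diag}(\lambda,2\lambda)$. On $(\R/\mathbb Z)\times\{|w|\le3\}$ consider the map
\[
f_0(\vartheta,w)=\big(\ell\vartheta,\ R_\vartheta(e_1+Sw)\big).
\]
For an integer $\ell\ge2$ and small $\lambda>0$, this map and all $C^2$-close maps have a Smale--Williams solenoid as their attractor.

\begin{lemma}
\label{lem:solenoid}
If $\ell$ is large, $\lambda$ is small, and $f$ is sufficiently $C^2$-close to $f_0$, then there are no corner observables.
\end{lemma}

\begin{proof}
Each point $y\in\Lambda$ lies on a stable disc which is a graph over $\{|w|\le2\}$ and is $C^2$-close to a fibre. In the coordinate $w$, the map from the disc of $y$ to that of $f(y)$ is $\varepsilon$-close in $C^2$ to $w\mapsto R_\vartheta(e_1+Sw)$, where $\vartheta$ is the angle of $y$. We can make $\varepsilon/\lambda$ as small as we like. Each disc contains points of $\Lambda$ within $5\lambda$ of each of $\ell$ equally spaced points of the unit circle.

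Let $q$ maximize an observable $\phi$ with $d\phi(q)|_{E^s}\ne0$, and write $f^{-n}(q)=(\vartheta_n,w_n)$. Let $\psi_n$ be the restriction of $\phi\circ f^n$ to the stable disc of this point. Put $\zeta_n=\nabla\psi_n(w_n)$ and $\rho_n=\sup\|D^2\psi_n\|/|\zeta_n|$. The chain rule gives $|\zeta_{n+1}|\ge(\lambda-\varepsilon)|\zeta_n|$ and
\[
\rho_{n+1}\le\frac{(2\lambda+\varepsilon)^2\rho_n+\varepsilon(1+4\rho_n)}{\lambda-\varepsilon}.
\]
Hence $\rho_n\le4\varepsilon/\lambda$ for all large $n$.

The point $w_n$ maximizes $\psi_n$ over the points of $\Lambda$ in its disc, and it lies within $5\lambda$ of $R_{\vartheta_{n+1}}e_1$. Comparing it with a point of $\Lambda$ near $\zeta_n/|\zeta_n|$ by Taylor's formula gives
\[
\big\langle\zeta_n/|\zeta_n|,\ R_{\vartheta_{n+1}}e_1\big\rangle\ge1-\pi/\ell-10\lambda-8\rho_n.
\]
We choose $\ell$, $\lambda$, and $\varepsilon$, independently of $\phi$, such that the angle between these two vectors is at most $1/10$ for all large $n$.

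If there were a corner observable, then \eqref{eq:tilt} would give two observables with a common maximizer and linearly independent gradients $\zeta_0$ and $\tilde\zeta_0$. The angle between $\zeta_n$ and $\tilde\zeta_n$ is then positive, and it is at most $1/5$ for large $n$. Both vectors are advanced by the same matrix, which is $\varepsilon$-close to $SR_{\vartheta_{n+1}}^{-1}$. The action of $S$ on directions making an angle $\beta$ with $e_1$ has derivative $2/(1+3\sin^2\beta)$, which exceeds $1.9$ for $|\beta|\le1/10$. So the angle eventually grows by a factor of at least $3/2$ in every step, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
A generic observable is regular and lies in the open dense set $\mathcal C\cup\mathcal O$. Part (i) follows from Lemmas~\ref{lem:necessary}(ii) and~\ref{lem:ties}. An observable with a regularly varying tail belongs to some $\mathcal E(2,L,t_0)$ with $L$ and $t_0$ rational, so part (ii) follows from Lemmas~\ref{lem:ties}, \ref{lem:corner}, and~\ref{lem:necessary}(i). Part (iii) follows from part (i) and Lemma~\ref{lem:solenoid}.
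\end{proof}

The theorem does not decide what happens for corner observables on nonconformal attractors. Overlaps may matter in that case: a Bernoulli convolution with overlaps can have an exact power tail \cite[Example 2.5]{KS}.

\section{Connections with the H\'enon map}
\label{sec:henon}

In this section $f(x,y)=(1-ax^2+y,\ bx)$ with $a$ close to $2$ and $b>0$ small, and observables are defined on $[-2,2]^2$. Let $P=(x_P,bx_P)$ be the fixed point with $x_P>0$. By a \emph{Benedicks--Carleson parameter} we mean one in the set of positive measure for which the following holds \cite{BC,BY1,BY2}. The set $\Lambda=\overline{W^u(P)}$ is compact, it is the support of an SRB measure $\mu$, and $(f,\mu)$ is modelled by a Young tower with exponential tails. By \cite{CG}, it follows that for a Lipschitz function any fixed deviation of the $n$th Birkhoff average from its mean has exponentially small probability.

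\begin{theorem}
\label{thm:henon}
Let $(a,b)$ be a Benedicks--Carleson parameter with $|a-2|$ and $b>0$ sufficiently small. For a generic observable in a $C^r$-neighbourhood of the coordinate $x$, the tail $T$ is not regularly varying. Hence its threshold excesses have no generalized Pareto limit with negative tail index, and in particular none with the index \eqref{eq:conjecture}.
\end{theorem}

The product structure (P1) is not available here. We replace it by an average over observables. First we describe the edge of the attractor.

By invariance, $X=\max_\Lambda|x|$ satisfies $aX^2\le1+(1+b)X$, so $X\le1.1$. On $I=[-0.1,0.8]$ the equation
\[
x=1-ah(x)^2+bh(h(x))
\]
has, by the contraction principle, a solution $h$ which is $C^2$-close to $\sqrt{(1-x)/a}$. It satisfies $0.3\le h\le0.76$ and $|h'|\le0.9$. The map $f^{-1}$ sends the graph $y=bh(x)$ into itself and acts on it by $h$. So this graph lies in $W^u(P)$. For $z=(x,y)\in\Lambda$ with $x\in I$ put $D(z)=h(x)-y/b$.

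\begin{lemma}
\label{lem:layers}
There are an absolute constant $C_0$ and a number $0<\lambda\le b$ such that $D$ takes values in $\{0\}\cup\bigcup_{n\ge0}[\lambda^n/C_0,\,C_0\lambda^n]$. Moreover, $\mu(D\le t)\le Ct^\gamma$ for some $\gamma>0$.
\end{lemma}

\begin{proof}
Let $x_j$ be the first coordinate of $f^{-j}(z)$, so that $x_j=1-ax_{j+1}^2+bx_{j+2}$. Put $D_j=h(x_j)-x_{j+1}$ whenever $x_j\in I$. If $x_j\in I$ and $x_{j+1}>0$, then $x_{j+1}\in[0.3,0.76]$. Subtracting the two expressions for $x_j$ gives
\[
D_j=\frac{b\,D_{j+1}}{a(h(x_j)+x_{j+1})-bh'(y_j)},
\]
where $y_j$ lies between $h(x_j)$ and $x_{j+1}$. The denominator exceeds $1$.

Let $n\le\infty$ be the first index with $x_{n+1}\le0$. If $n=\infty$, then all $D_j$ vanish. Otherwise $0.3\le D_n\le2$ and $0<D_j\le2b^{n-j}$ for $j\le n$. In both cases the inequality $|x_{j+1}-x_P|\le0.9|x_j-x_P|+D_j$ shows that $\sum_{j\le n}|x_j-x_P|$ is bounded by an absolute constant. The denominators thus differ from $2ax_P-bh'(x_P)$ by amounts with a bounded sum. This proves the first claim with $\lambda=b/(2ax_P-bh'(x_P))$.

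If $D(z)\le t$, then $n\ge\log(C_0t)/\log\lambda$. The Lipschitz function $|x-x_P|$ has a positive mean, but its sum over these $n$ iterates is bounded. The second claim follows from the deviation bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:henon}]
Suppose that $T$ is regularly varying with index $\alpha$. If $\alpha\le1/2$, then for all small $t$
\begin{equation}
\label{eq:case1}
T(2t)\le2^{(1+\gamma)/2}\,T(t).
\end{equation}
If $\alpha>1/2$, then $t^{2\alpha}$ is strictly convex. So there are positive rational numbers with $\theta_1^2+\theta_3^2>2$ such that for all small $t$
\begin{equation}
\label{eq:case2}
T(t)\ge\theta_1T(2t),\qquad T(3t)\ge\theta_3T(2t).
\end{equation}
Imposing \eqref{eq:case1} or \eqref{eq:case2} for all $t$ below a rational $t_0$ defines countably many closed sets. It suffices to show that no $\phi$ close to $x$ is an interior point of one of them.

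Assume the contrary. Then the tails $T_\sigma$ of the observables $\phi+\sigma y/b$ satisfy the same inequalities for $|\sigma|\le\delta_0$, with $\delta_0$ small. By invariance, $T_\sigma$ is also the tail of $\psi+\sigma x$, where $\psi=\phi\circ f$ is $C^2$-close to $1-ax^2+y$.

Only points with $|x|<0.1$ contribute to these tails for small $t$. There the function $\Phi(x)=\psi(x,bh(x))$ is uniformly concave, and $H(z)=\Phi(x)-\psi(z)$ lies between $bD(z)/2$ and $2bD(z)$. Since $D\ge0$, the maximum of $\psi+\sigma x$ over $\Lambda$ is $\Phi^*(\sigma)=\max_x(\Phi(x)+\sigma x)$. We have
\[
\Phi^*(\sigma)-\psi(z)-\sigma x=H(z)+[\Phi^*(\sigma)-\Phi(x)-\sigma x].
\]
The bracket is convex in $\sigma$, with a nondegenerate zero at $\sigma(z)=-\Phi'(x)$. Hence, if $H(z)<t$, the values of $\sigma$ for which $z$ contributes to $T_\sigma(t)$ form an interval around $\sigma(z)$ of length $(1+o(1))\kappa(z)(t-H(z))^{1/2}$, where $\kappa(z)=(8|\Phi''(x)|)^{1/2}$. If $H(z)\ge t$, there are no such values. For $\delta\le\delta_0$ put
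\[
S_\delta(t)=\int_{-\delta}^\delta T_\sigma(t)\,d\sigma,\qquad
Q_\delta(t)=\int_{|\sigma(z)|\le\delta}\kappa(z)(t-H(z))_+^{1/2}\,d\mu(z).
\]
Fubini's theorem and Lemma~\ref{lem:layers} give $S_\delta(t)\le Ct^{1/2+\gamma}$ and
\begin{equation}
\label{eq:fubini}
S_\delta(t)=(1+o(1))\,Q_\delta(t)+O\big(\sqrt t\,[T_\delta(t)+T_{-\delta}(t)]\big),
\end{equation}
uniformly in $\delta$. The last term accounts for the intervals that contain $\pm\delta$.

\emph{The case \eqref{eq:case1}.} Integrating over $\sigma$ and iterating gives $S_{\delta_0}(t)\ge t^{(1+\gamma)/2}/C$, which contradicts the upper bound.

\emph{The case \eqref{eq:case2}.} The functions $S_\delta$ also satisfy \eqref{eq:case2}. So they are uniformly doubling, and $S_{\delta_0/2}(t)\ge t^A$. Thus $\log S_\delta(3t)$ increases by at most $C|\log t|$ as $\delta$ runs through $[\delta_0/2,\delta_0]$. Considering its derivative, we find $\delta=\delta(t)$ in this interval with
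\[
T_\delta(3t)+T_{-\delta}(3t)\le C|\log t|\,S_\delta(3t)\le C|\log t|\,S_\delta(t).
\]
For this $\delta$, equation \eqref{eq:fubini} gives $S_\delta(jt)\sim Q_\delta(jt)$ for $j=1,2,3$.

Since $b$ is small, Lemma~\ref{lem:layers} provides arbitrarily small $t$ such that $H$ takes no value in $[t,3t]$. On that interval $Q_\delta^2$ is a positive mixture of the concave functions
\[
t'\mapsto\sqrt{(t'-H(z))(t'-H(z'))},\qquad H(z),H(z')<t.
\]
Hence $Q_\delta(t)^2+Q_\delta(3t)^2\le2Q_\delta(2t)^2$. Letting $t\to0$ gives $\theta_1^2+\theta_3^2\le2$, a contradiction.
\end{proof}

Theorem~\ref{thm:henon} concerns only the marginal distribution. We have not proved a max-semistable law for the H\'enon map.

\appendix

\section{Comparison with the stable dimension}
\label{sec:appendix}

For $s=1$ the stable dimension of $\mu$ is given by the Ledrappier--Young formula \cite{LY}:
\[
d_s=\frac{\int\log|\det Df|_{E^u}|\,d\mu}{-\int\log\|Df|_{E^s}\|\,d\mu}.
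\]
The next result shows that \eqref{eq:conjecture} generically fails even as a formula for the exponent of the tail.

\begin{proposition}
Let $f$ have a mixing expanding attractor with $s=1$. For a generic map in a $C^\infty$-neighbourhood of $f$, we have $\log J_p/\big|\log|\lambda_p|\big|\ne d_s$ for every periodic point $p$ of the attractor.
\end{proposition}

\begin{proof}
By structural stability there are countably many periodic orbits to consider, and both sides depend continuously on the map. It suffices to destroy equality for one $p$ by a perturbation that is small in $C^k$, for any given $k\ge2$.

Let $\delta$ be small and $\varepsilon=\delta^{k+1}$. In a chart at $p$, compose $f$ with $y\mapsto y+\varepsilon\delta Y(y/\delta)$. Here $Y$ is a fixed vector field supported in the unit ball, $Y(0)=0$, and $DY(0)$ is the projection onto $E^s$ along $E^u$. This leaves $J_p$ unchanged and multiplies $\lambda_p$ by $1+\varepsilon$. We show that $d_s$ changes only by $o(\varepsilon)$.

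The conjugacy $\Theta$ from $\Lambda$ to the new attractor moves points by at most $C\varepsilon\delta$. With $B=B(p,2\delta)$, the new derivative at $\Theta(y)$ therefore differs from $Df(y)$ by at most $C\varepsilon(\delta+1_B(y))$. The invariant bundles are fixed points of contracting graph transforms. So each of the two integrands in $d_s$, pulled back by $\Theta$, changes by a function $\Delta$ with
\[
|\Delta(y)|\le C\varepsilon\Big(\delta+\sum_{n\in\mathbb Z}\tau^{|n|}1_B(f^n(y))\Big).
\]
These functions have uniformly bounded H\"older norms.

Let $\mu_\sigma$, $0\le\sigma\le1$, be the equilibrium states on $\Lambda$ along the segment from the old to the new potential $-\log|\det Df|_{E^u}|$. Uniformly in $\sigma$, they have exponential decay of correlations and satisfy $\mu_\sigma(B)\le C\delta^\gamma$ for some $0<\gamma<1$ \cite{Bowen}. Hence $\int|\Delta|\,d\mu_\sigma\le C\varepsilon\delta^\gamma$. Let $\Delta_u$ be the change in the unstable integrand. For a fixed H\"older function $g$, the derivative formula for equilibrium states \cite{Ruelle} gives
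\[
\Big|\frac{d}{d\sigma}\int g\,d\mu_\sigma\Big|
=\Big|\sum_{n\in\mathbb Z}\cov_{\mu_\sigma}(g\circ f^n,\Delta_u)\Big|
\le C\sum_{n\in\mathbb Z}\min\{\varepsilon\delta^\gamma,\tau^{|n|}\}
\le C\varepsilon\delta^\gamma|\log\delta|.
\]
So both integrals in $d_s$ change by $o(\varepsilon)$, which completes the proof.
\end{proof}

\end{document}
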